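# A Note on Sums of Functions of *f*-Divergences

Claude

*Autonomous unpublished manuscript*

Amari (2009) conjectured that every information monotone divergence is a function of an *f*-divergence. The counterexample of Liang (2016) is a sum of two such functions. In this note, we determine how far the conjecture is from being true when finite sums are allowed. We give an explicit real-analytic, information monotone divergence that, for probability distributions on $n\ge3$ letters, is not a finite sum of functions of $n-2$ *f*-divergences each. No regularity is assumed of these functions or of the generators, and weighted *f*-divergences are allowed. The number $n-2$ is sharp: every information monotone divergence on $n\ge 2$ letters is a finite sum of functions of $n-1$ *f*-divergences each (and, for positive measures, of the two total masses). The functions in this representation are unrestricted and come from the axiom of choice. For $n=2$ and standard convex generators, we show that Lebesgue measurable functions do not suffice.

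## 1 Introduction

Information monotonicity says that a divergence does not increase when letters are merged and does not change when the merging loses no information. The *f*-divergences (Csiszár, 1963) have this property, as do their strictly increasing functions, and Amari (2009) conjectured that there are no other examples. This is false. Jiao, Courtade, No, Venkat, and Weissman (2014) pointed to increasing functions of two *f*-divergences on the binary alphabet, and they credit Polyanskiy and Verdú (2010) with an earlier observation of the same kind. Liang (2016) treated every alphabet size $n\ge2$. For two suitable *f*-divergences $D_1$ and $D_2$, Liang proved that $D_2+D_1^2$ is not of the form $\kappa(D_f)$, with no assumption on $\kappa$.

That counterexample is itself of the form $\kappa_1(D_1)+\kappa_2(D_2)$. It therefore leaves room for the following repair of the conjecture.

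**Question:** Is every information monotone divergence a finite sum of functions of *f*-divergences? If not, on how many *f*-divergences must the summands be allowed to depend?

This is a question about linear superpositions, in the tradition of Kolmogorov (1957) and Vitushkin and Henkin (1967), but with the inner functions required to be *f*-divergences. We know of no earlier result on it. As in Liang's argument, we put no restriction on the outer functions. We prove that on $n\ge2$ letters, the answer to the second part is exactly $n-1$.

The lower bound is theorem 1. It holds for every $n\ge3$ for a single divergence given in closed form. This divergence is a function of an *f*-divergence between two independent samples, so Amari's conjecture holds for it after the experiment is repeated once. The matching upper bound is theorem 2. Together they show that the repaired conjecture is false for $n\ge3$ and true for $n=2$. Theorem 3 shows that for $n=2$, it becomes false if the outer functions must be measurable.

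## 2 Definitions and Basic Properties

**2.1 Divergence and Information Monotonicity.** Let $\mathcal M_n=(0,\infty)^n$ be the set of positive measures on $n$ letters. Write $|\mathbf p|=\sum_ip_i$, and let $\mathcal P_n\subset\mathcal M_n$ be given by $|\mathbf p|=1$. A divergence $D[\mathbf p:\mathbf q]$, given on all $\mathcal M_n$ or on all $\mathcal P_n$, is nonnegative, vanishes exactly when $\mathbf p=\mathbf q$, and is a positive-definite quadratic form to leading order at the diagonal.

An ordered partition $G_1,\dots,G_m$ of the letters gives the measure $\overline{\mathbf p}$ with $\overline p_a=\sum_{i\in G_a}p_i$. We allow $m=n$, so that relabeling is included. The divergence is *information monotone* if always
$$D[\mathbf p:\mathbf q]\ge D[\overline{\mathbf p}:\overline{\mathbf q}],$$
with equality exactly when $q_i/p_i$ is constant on each $G_a$.

**2.2 *f*-Divergence and the Ratio Measure.** A *standard convex function* is a strictly convex $f\in C^2[0,\infty)$ with $f(1)=f'(1)=0$ and $f''(1)=1$. It generates the information monotone divergence
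$$D_f[\mathbf p:\mathbf q]=\sum_ip_if(q_i/p_i).$$
The *ratio measure* of $(\mathbf p,\mathbf q)$ is
$$x=\sum_ip_i\,\delta_{q_i/p_i}.$$
It has at most $n$ atoms, mass $|\mathbf p|$, and first moment $|\mathbf q|$, and $D_f=\int f\,dx$. Every information monotone divergence depends only on $x$. To see this, merge the letters with equal ratios and list the blocks by increasing ratio.

**2.3 Sums of Order $s$.**

**Definition 1.** *A sum of order $s$ is an expression*
$$\sum_{j=1}^k\kappa_j\big(|\mathbf p|,|\mathbf q|,D_{f_{j1}}[\mathbf p:\mathbf q],\dots,D_{f_{js}}[\mathbf p:\mathbf q]\big), \tag{2.1}$$
*where $k$ is finite, the $f_{jt}$ are standard convex functions, and the $\kappa_j$ are arbitrary real functions.*

On $\mathcal P_n$, the two masses are constant and can be dropped. On $\mathcal M_n$, they are needed. Indeed, $|\mathbf p|D_f$ is information monotone, and adding weight to a letter with ratio 1 can change it without changing any *f*-divergence.

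Our lower bound allows more general inner functions. A *ratio sum* is a function
$$L[\mathbf p:\mathbf q]=\sum_ip_i\,\psi_i(q_i/p_i),$$
with arbitrary $\psi_i:(0,\infty)\to\mathbb R$. The weighted *f*-divergences of Liang (2016) are the case $\psi_i=\mu_if$.

## 3 A Divergence That Is Not a Sum of Order $n-2$

Let $f_0(u)=e^{u-1}-u$, which is a standard convex function, and set
$$D_*[\mathbf p:\mathbf q]=\sqrt{1+D_{f_0}[\mathbf p\otimes\mathbf p:\mathbf q\otimes\mathbf q]}-1. \tag{3.1}$$
On finitely supported signed measures on $(0,\infty)$, define a bilinear form by $\langle\delta_a,\delta_b\rangle=e^{ab-1}$. It is an inner product, because
$$\|\nu\|^2=\frac1e\sum_{m\ge0}\frac1{m!}\Big(\int r^m\,d\nu\Big)^2. \tag{3.2}$$
For $\mathbf p,\mathbf q\in\mathcal P_n$ with ratio measure $x$, we have
$$1+D_*[\mathbf p:\mathbf q]=\Big(\sum_{i,j}p_ip_j\,e^{q_iq_j/(p_ip_j)-1}\Big)^{1/2}=\|x\|. \tag{3.3}$$

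**Lemma 1.** *$D_*$ is a real-analytic, information monotone divergence on every $\mathcal M_n$. It is jointly convex on $\mathcal P_n\times\mathcal P_n$.*

**Proof.** Analyticity and nonnegativity are clear. Put $r_i=q_i/p_i$. Then $D_*=0$ if and only if $r_ir_j=1$ for all $i,j$, that is, $\mathbf p=\mathbf q$. With $\varepsilon_i=dp_i/p_i$, the quadratic term at the diagonal is $\frac14\sum_{i,j}p_ip_j(\varepsilon_i+\varepsilon_j)^2$, which is positive definite.

A partition $\{G_a\}$ induces the partition $\{G_a\times G_b\}$ of the pairs of letters. The products $r_ir_j$ are constant on all its blocks exactly when $r_i$ is constant on each $G_a$. Thus, $D_*$ inherits information monotonicity from $D_{f_0}$.

Finally, by equations 3.2 and 3.3, $1+D_*$ is a weighted Euclidean norm of the nonnegative convex functions $\sum_iq_i^mp_i^{1-m}$. Hence, it is convex. ∎

We next introduce a family of slices of $\mathcal P_n\times\mathcal P_n$. Let $n\ge3$, and fix distinct positive ratios $r_1,\dots,r_{n-1}$ for the first $n-1$ letters. The last letter has a variable ratio $\rho$, different from these. As coordinates on the slice with a given $\rho$, we use
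$$z=(u,w),\qquad u=(p_3,\dots,p_{n-1})\in\mathbb R^{n-3},\qquad w=p_n.$$
The conditions $|\mathbf p|=|\mathbf q|=1$ determine $p_1$ and $p_2$. Explicitly, put
$$\lambda(r)=\frac{r-r_2}{r_1-r_2},\qquad \sigma_r=\delta_r-\lambda(r)\delta_{r_1}-(1-\lambda(r))\delta_{r_2},$$
and $x_0=\lambda(1)\delta_{r_1}+(1-\lambda(1))\delta_{r_2}$. Then the ratio measure is
$$x(\rho,z)=x_0+\sum_{i=3}^{n-1}p_i\sigma_{r_i}+w\sigma_\rho. \tag{3.4}$$
Define $Q_\rho(z)=\|x(\rho,z)\|^2$ for all $z\in\mathbb R^{n-2}$. The measures $x_0,\sigma_{r_3},\dots,\sigma_{r_{n-1}},\sigma_\rho$ are linearly independent. So $Q_\rho$ is a strictly positive quadratic polynomial with a positive-definite leading form.

Let $H$ be the group of maps
$$h(u,w)=(u+wb+v,\ aw),\qquad a>0,\quad b,v\in\mathbb R^{n-3}. \tag{3.5}$$
The homomorphism $h\mapsto a$ has an abelian image and an abelian kernel, so $H$ is metabelian.

**Lemma 2.** *There is a function $I(\rho)$, taking each value at most countably often, with the following property. If $I(\rho_1),\dots,I(\rho_m)$ are distinct, then the functions*
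$$\sqrt{Q_{\rho_i}\circ h},\qquad 1\le i\le m,\quad h\in H,$$
*are linearly independent on every nonempty open subset of $\mathbb R^{n-2}$.*

**Proof.** Let $\pi$ be the orthogonal projection onto the complement of the span of $\sigma_{r_3},\dots,\sigma_{r_{n-1}}$. For $h$ as in equation 3.5,
$$\min_uQ_\rho(h(u,w))=c_0+2d(\rho)aw+c(\rho)a^2w^2, \tag{3.6}$$
where
$$c_0=\|\pi x_0\|^2>0,\qquad d(\rho)=\langle\pi x_0,\sigma_\rho\rangle,\qquad c(\rho)=\|\pi\sigma_\rho\|^2>0.$$
Set $I=d^2/c$.

Both $c$ and $d$ extend analytically to $(0,\infty)$. Write $\pi x_0=\sum_{i<n}\nu_i\delta_{r_i}$, where the $\nu_i$ are not all zero. Then $d(\rho)$ is $\sum_i\nu_ie^{r_i\rho-1}$ plus an affine function of $\rho$, so $d\not\equiv0$. As $\rho\to\infty$, there is a constant $C$ such that
$$d(\rho)=O(e^{C\rho}),\qquad c(\rho)=e^{\rho^2-1}+O(e^{C\rho}).$$
Hence, for each real $t$, the analytic function $d^2-tc$ is not identically zero and has at most countably many zeros.

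Suppose that $Q_{\rho_i}\circ h$ is a constant multiple of $Q_{\rho_{i'}}\circ h'$. The constant terms in equation 3.6 show that the multiple is 1. The other coefficients then give $I(\rho_i)=I(\rho_{i'})$, so $i=i'$ and $a=a'$. For each $w$, the unique minimizers in $u$ also agree, which gives $wb+v=wb'+v'$. Thus, $h=h'$.

Now take finitely many of these polynomials, $P_1,\dots,P_N$, and suppose that $\sum_j\gamma_j\sqrt{P_j}=0$ on a nonempty open set. The quotients $P_j/P_{j'}$, $j\ne j'$, are nonconstant analytic functions. We can therefore choose two distinct points of the open set at which each quotient takes different values. On the line through these points, the $P_j$ are pairwise nonproportional real quadratics without real roots. Each has one simple root in the upper half-plane, and these roots are distinct. Analytic continuation around the root of $P_j$ changes the sign of the $j$th term only. So $\gamma_j=0$. ∎

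The next lemma is the known uniform amenability of metabelian groups (see Keller, 1972). We include the proof, which uses the level set argument of Namioka (1964).

**Lemma 3.** *For every $N$ and $\varepsilon>0$, there is an $R$ with the following property. For any $h_1,\dots,h_N\in H$, there is a nonempty finite set $F\subset H$, consisting of words of length at most $R$ in the $h_i^{\pm1}$, such that $|h_iF\setminus F|\le\varepsilon|F|$ for all $i$.*

**Proof.** The free metabelian group on generators $\gamma_1,\dots,\gamma_N$ is solvable, hence amenable. By Følner's criterion, it has a nonempty finite subset $E$ with $\sum_i|\gamma_iE\,\triangle\,E|\le\varepsilon|E|$. Let $R$ be the largest word length in $E$.

Let $\theta$ be the homomorphism with $\theta(\gamma_i)=h_i$. Put $\chi(g)=|E\cap\theta^{-1}(g)|$ and $F_t=\{g:\chi(g)\ge t\}$ for $t=1,2,\dots$. Then
$$\sum_t\sum_i|h_iF_t\,\triangle\,F_t|=\sum_i\sum_g|\chi(h_i^{-1}g)-\chi(g)|\le\varepsilon|E|=\varepsilon\sum_t|F_t|.$$
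So some nonempty $F_t\subset\theta(E)$ has the required property. ∎

**Theorem 1.** *Let $n\ge3$, and let $U$ be a nonempty open subset of $\mathcal P_n\times\mathcal P_n$. There is no identity*
$$D_*=\sum_{j=1}^k\kappa_j(L_{j1},\dots,L_{j,n-2})\quad\text{on }U \tag{3.7}$$
*with $k$ finite, ratio sums $L_{jt}$, and arbitrary functions $\kappa_j$. In particular, $D_*$ is not a sum of order $n-2$ on $\mathcal P_n$ or on $\mathcal M_n$.*

**Proof.** Suppose that equation 3.7 holds. Choose a pair in $U$ with $n$ distinct ratios, and use its first $n-1$ ratios to define the slices. There are an open interval $\Lambda$, avoiding $r_1,\dots,r_{n-1}$, and an open ball $B$ such that every $(\rho,z)\in\Lambda\times B$ represents a pair in $U$. Let $B'$ be the concentric ball of half the radius.

Put $m=2k+1$, and take $R$ from lemma 3 with $N=km$ and $\varepsilon=1/m$. Choose a neighborhood $W$ of the identity in $H$ such that all words of length at most $R$ in elements of $W$ and their inverses map $B'$ into $B$.

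By the description of the weights in equation 3.4, the vector $\Phi_j=(L_{j1},\dots,L_{j,n-2})$ has the form
$$\Phi_j(\rho,z)=A_j+T_ju+wC_j(\rho).$$
Here the vector $A_j$ and the $(n-2)\times(n-3)$ matrix $T_j$ do not depend on $\rho$. The function $C_j$ may be arbitrary. We use this formula to define $\Phi_j(\rho,z)$ for all $z$, and we distinguish two cases.

*Case 1: $T_j$ is not injective.* Choose a nonzero $v_j\in\ker T_j$ so short that the translation $\tau_j(u,w)=(u+v_j,w)$ lies in $W$. Then
$$\Phi_j(\rho,\tau_jz)=\Phi_j(\rho,z). \tag{3.8}$$

*Case 2: $T_j$ is injective.* This includes $n=3$. Choose a vector $e_j$ outside the range of $T_j$, and write
$$C_j(\rho)=T_j\beta_j(\rho)+\alpha_j(\rho)e_j.$$
Pass to an uncountable set $\Lambda'\subset\Lambda$ on which each $\alpha_j$ is either identically zero or nowhere zero. Let $Y(\rho)$ be the vector of all the $(\alpha_j(\rho),\beta_j(\rho))$ in this case. There is a $\rho_0\in\Lambda'$ such that every neighborhood of $Y(\rho_0)$ contains $Y(\rho)$ for uncountably many $\rho\in\Lambda'$. Otherwise, the Lindelöf property would make $\Lambda'$ countable.

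Put $a=\alpha_j(\rho)/\alpha_j(\rho_0)$, or $a=1$ if $\alpha_j$ vanishes on $\Lambda'$, and define
$$h_{j,\rho}(u,w)=\big(u+w(\beta_j(\rho)-a\beta_j(\rho_0)),\ aw\big).$$
Substitution gives
$$\Phi_j(\rho,z)=\Phi_j(\rho_0,h_{j,\rho}z). \tag{3.9}$$
Moreover, $h_{j,\rho}\in W$ when $Y(\rho)$ is close enough to $Y(\rho_0)$.

By lemma 2, we can now choose $\rho_1,\dots,\rho_m\in\Lambda$ with distinct values $I(\rho_i)$ and with $h_{j,\rho_i}\in W$ for every $j$ in case 2. Apply lemma 3 to all the $\tau_j$ and $h_{j,\rho_i}$, with repetitions if there are fewer than $N$. We obtain a set $F$ such that $gB'\subset B$ for every $g\in F$.

For each $j$, we divide the index set $\{1,\dots,m\}\times F$ into classes:

- In case 1, $(i,g)$ and $(i',g')$ are equivalent if $i=i'$ and $g'\in\langle\tau_j\rangle g$. Since $\tau_j$ has infinite order, each coset that meets $F$ contains an element of $\tau_jF\setminus F$. So there are at most $m|\tau_jF\setminus F|\le|F|$ classes.
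- In case 2, they are equivalent if $h_{j,\rho_i}g=h_{j,\rho_{i'}}g'$. The number of classes is $|\bigcup_ih_{j,\rho_i}F|\le2|F|$.

By equations 3.8 and 3.9, for every $z$, the value $\Phi_j(\rho_i,gz)$ depends only on the class of $(i,g)$.

Altogether there are at most $2k|F|<m|F|$ classes. Hence, there are real numbers $c_{i,g}$, not all zero, whose sum over every class of every $j$ is zero. These numbers do not depend on $z$, and their total sum is zero. Evaluate equation 3.7 at $(\rho_i,gz)$, multiply by $c_{i,g}$, and add. Every $\kappa_j$ cancels, and equation 3.3 gives
$$\sum_{i,g}c_{i,g}\sqrt{Q_{\rho_i}(gz)}=0\qquad\text{for all }z\in B'.$$
This contradicts lemma 2. ∎

**Remark 1.** On a single slice, every *f*-divergence is affine. The classical difference argument for ridge functions (Diaconis & Shahshahani, 1984; Lin & Pinkus, 1993) can therefore be used against sums of order $n-3$. It gives nothing at order $n-2$, where one summand may be an arbitrary function on the slice. The proof above compares different slices, which is possible because the changes of coordinates between them lie in an amenable group. The final count is the one Tamari (1954) used for the Ore condition in group rings (see the appendix by Kielak in Bartholdi, 2016).

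## 4 Sums of Order $n-1$

We now show that theorem 1 cannot be improved. The generators are chosen so that their values satisfy few algebraic relations. The idea of such generic functions comes from model theory (Zilber, 2002; Wilkie, 2005). In this section, $S$ denotes a finite subset of $(0,\infty)\setminus\{1\}$.

**Lemma 4.** *For every $K$, there are real-analytic standard convex functions $f_1,\dots,f_K$ such that for every $S$,*
$$\operatorname{trdeg}\ \mathbb Q\big(S,f_1(S),\dots,f_K(S)\big)\big/\mathbb Q(S)\ \ge\ (K-1)|S|. \tag{4.1}$$

**Proof.** Set
$$f_a(r)=\tfrac12(r-1)^2+(r-1)^3e^{-r}\sum_{i\ge0}\xi_{ai}r^i,$$
where the $\xi_{ai}$ are independent and uniform on $[-\varepsilon_i,\varepsilon_i]$. Choose $0<\varepsilon_i\le1/i!$ so small that always $f_a''\ge\frac12$ on $[0,\infty)$. Then every $f_a$ is analytic and standard.

Fix $m\ge1$ and an algebraic set $V\subset\mathbb R^{m+Km}$, defined over $\mathbb Q$, of dimension less than $Km$. Condition on all $\xi_{ai}$ with $i\ge m$. For distinct $r_1,\dots,r_m\in(0,\infty)\setminus\{1\}$, the equations $f_a(r_h)=y_{ah}$ are Vandermonde systems. They determine the remaining $Km$ coefficients as a smooth function of $(r,y)$. The set $V$ is a finite union of manifolds of dimension less than $Km$, so its image under this function is null. Thus, almost surely, no point $(r_h,f_a(r_h))_{a,h}$ lies in $V$.

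There are countably many such $V$, and every point of transcendence degree less than $Km$ lies in one of them. So almost surely, the field in equation 4.1 has transcendence degree at least $K|S|$ over $\mathbb Q$ for every $S$. Subtracting $|S|$ proves the lemma. ∎

Divide these $K$ functions into disjoint families, and fix an integer $\ell$. We call $r$ *dependent on $S$ for the family $\mathcal F$* if there is a set $S'\subset S\setminus\{r\}$ with $|S'|\le\ell$ such that the tuple $(f(r))_{f\in\mathcal F}$ is algebraically dependent over
$$\mathbb Q\big(r,\ S',\ f(S'):f\in\mathcal F\big).$$

**Lemma 5.** *Every $S$ has a linear order in which each element is dependent on the set of its predecessors for at most $\ell+1$ families.*

**Proof.** For each pair $(r,\mathcal F)$ with $r\in S$ dependent on $S$ for $\mathcal F$, fix a witness $S'$. Given a linear order on $S$, call the pair active if $r$ follows all of its witness.

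Adjoin the values $f(r)$ to $\mathbb Q(S)$ in this order, one tuple $(f(r))_{f\in\mathcal F}$ at a time. Each active pair contributes at most $|\mathcal F|-1$ to the transcendence degree. The total is therefore at most $K|S|$ minus the number of active pairs. By equation 4.1, at most $|S|$ pairs are active.

In a uniformly random order, each pair is active with probability at least $1/(\ell+1)$. So there are at most $(\ell+1)|S|$ pairs, and some $r$ occurs in at most $\ell+1$ of them. Put this $r$ last, and order $S\setminus\{r\}$ by induction. ∎

**Theorem 2.** *Let $n\ge2$ and $k=(n^2+1)\big(n(n+1)^2+1\big)$. There are real-analytic standard convex functions $f_{jt}$, $1\le j\le k$, $1\le t\le n-1$, such that every information monotone divergence on $\mathcal M_n$ or $\mathcal P_n$ has the form 2.1 with $s=n-1$, these generators, and suitable unrestricted functions $\kappa_j$.*

**Proof.** Take $K=k(n-1)$ functions from lemma 4, and divide them into $k$ blocks of size $n-1$. Group the blocks into $n(\ell+1)+1$ families of $n^2+1$ blocks each, where $\ell=n(n+2)$. For a ratio measure $x$, let $\Psi_j(x)$ consist of its mass, its first moment, and its integrals against the functions in block $j$. We first prove the following claim:

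*Every nonempty finite set $X$ of ratio measures with at most $n$ atoms contains an $x$ such that for some $j$, no other $y\in X$ satisfies $\Psi_j(y)=\Psi_j(x)$.*

Suppose that $X$ is a counterexample. Let $S$ be the set of all atoms other than 1 of members of $X$. Order $S$ by lemma 5, and place the point 1 before all of $S$. Write $\prec$ for this order.

Let $x\in X$ be lexicographically largest, reading weights from the last point backward. Thus, for every other $y\in X$, the measure $x-y$ is positive at the last point of its support. Since $x$ has at most $n$ atoms, there is a family $\mathcal F$ for which no atom of $x$ in $S$ is dependent on its predecessors in $S$.

For each block $j$ of $\mathcal F$, choose $y_j\in X\setminus\{x\}$ with $\Psi_j(y_j)=\Psi_j(x)$. The last point of the support of $x-y_j$ is an atom of $x$. It is not 1, because a nonzero measure of mass zero has at least two support points. Among the $n^2+1$ blocks, we can therefore find a set $J$ of $n+1$ blocks with the same last point $r$.

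Let $S'$ consist of the atoms of $x$ and of the $y_j$, $j\in J$, that lie in $S$ and precede $r$. Then $|S'|\le n(n+2)=\ell$. Put
$$E=\mathbb Q\big(r,\ S',\ f(S'):f\in\mathcal F\big).$$
Adjoin the weights of $x$ to $E$ to obtain a field $E'$, of transcendence degree at most $n$ over $E$.

Fix $j\in J$. The measures $x$ and $y_j$ agree after $r$. So their restrictions to the points $\rho\preceq r$ have the same mass and first moment, and these two numbers lie in $E'$. The restriction of $y_j$ has at most $n$ atoms, all in $S'\cup\{1,r\}$. If it has at least two, the two equations express two of its weights through the others. If it has fewer, its weights lie in $E'$. In either case, these weights generate an extension $E_j$ of $E'$ of transcendence degree at most $n-2$.

For each $f$ in block $j$, the equality $\int f\,dx=\int f\,dy_j$ reads
$$(x-y_j)(\{r\})\,f(r)=-\sum_{\rho\prec r}(x-y_j)(\{\rho\})\,f(\rho).$$
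The coefficient on the left is nonzero, and $f(1)=0$. Hence, $f(r)\in E_j$.

As $j$ runs through $J$, we obtain $(n+1)(n-1)=n^2-1$ values $f(r)$. They all lie in a field whose transcendence degree over $E$ is at most
$$n+(n+1)(n-2)=n^2-2.$$
So $r$ is dependent on its predecessors for $\mathcal F$, contrary to the choice of $\mathcal F$. This proves the claim.

Consider now the real vector space with basis symbols $[j,\eta]$, where $1\le j\le k$ and $\eta\in\mathbb R^{n+1}$. By the claim, the vectors
$$e_x=\sum_j[j,\Psi_j(x)]$$
are linearly independent. An information monotone divergence is a function $D(x)$ of the ratio measure. By the axiom of choice, $e_x\mapsto D(x)$ extends to a linear functional on the whole space. Let $\kappa_j(\eta)$ be its value at $[j,\eta]$. Then $D(x)=\sum_j\kappa_j(\Psi_j(x))$. ∎

**Remark 2.** The last paragraph is the closed path criterion for linear superpositions (Braess & Pinkus, 1993; Ismailov, 2008, theorem 2.6). In that language, theorem 2 constructs blocks of $n-1$ *f*-divergences that have no closed paths. The proof of theorem 1 produces closed paths for every finite collection of blocks of $n-2$.

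Sums of order 0 are constant on $\mathcal P_2$. Theorems 1 and 2 therefore give the following result.

**Corollary 1.** *For $n\ge2$, the least $s$ such that every information monotone divergence is a sum of order $s$ on $\mathcal P_n$ is $n-1$. The same holds on $\mathcal M_n$.*

## 5 The Binary Alphabet

Only for $n=2$ does the repaired conjecture survive. In this case, the number of terms can be made small, but the outer functions cannot in general be made measurable.

**Theorem 3.** *(a) There are five real-analytic standard convex functions $f_j$ such that every information monotone divergence on $\mathcal P_2$ equals $\sum_{j=1}^5\kappa_j(D_{f_j})$ for suitable unrestricted functions $\kappa_j$.*

*(b) There is a continuous information monotone divergence that on $\mathcal P_2$ is not a finite sum $\sum_j\kappa_j(D_{f_j})$ with standard convex $f_j$ and Lebesgue measurable $\kappa_j$.*

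**Proof.** (a) Take $K=5$ in lemma 4. As in theorem 2, it suffices to exclude a nonempty finite set $X$ of ratio measures in which every $x$ has, for each $j$, a partner $y\ne x$ with $\int f_j\,dx=\int f_j\,dy$.

The measure $\delta_1$ has no partner. Every other ratio measure on $\mathcal P_2$ has two atoms $a<1<b$, with weights in $\mathbb Q(a,b)$. One atom and its weight determine the measure, so $x-y$ is nonzero at both atoms of $x$.

Let $S$ be the set of all atoms of members of $X$. For each $j$, the differences $x-y$ have coefficients in $\mathbb Q(S)$, and their supports have at most four points and cover $S$. They therefore span a space of dimension at least $|S|/4$. They annihilate $f_j$, so $f_j(S)$ has transcendence degree at most $3|S|/4$ over $\mathbb Q(S)$. The total is at most $15|S|/4<4|S|$, contrary to equation 4.1.

(b) Let $D_1$ and $D_2$ be the *f*-divergences used by Liang (2016), generated by $\frac12(u-1)^2$ and $\frac12(u-1)^2+(u-1)^4$. Enumerate the rational points of $(0,\infty)^2$ as $\zeta_1,\zeta_2,\dots$, and set
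$$G(y)=y_1+y_2+\frac12\sum_{m\ge1}2^{-m}\big(|y-\zeta_m|-|\zeta_m|\big),$$
where $|\cdot|$ is the Euclidean norm. This function is Lipschitz, vanishes at 0, and increases at a rate of at least $\frac12$ in each variable. By dominated convergence, it is differentiable exactly off the points $\zeta_m$, and in particular at 0. Hence, $G(D_1,D_2)$ is a continuous information monotone divergence.

Parameterize binary pairs by their ratios $1-\alpha$ and $1+\beta$, where $0<\alpha<1$ and $\beta>0$. Then
$$D_f=\frac{\beta f(1-\alpha)+\alpha f(1+\beta)}{\alpha+\beta},$$
and $\partial D_f/\partial\beta>0$ by strict convexity. In particular,
$$D_1=\tfrac12\alpha\beta,\qquad D_2-D_1=\alpha\beta(\alpha^2-\alpha\beta+\beta^2).$$
So $(D_1,D_2)$ are analytic local coordinates where $\alpha\ne\beta$. A representation as in the statement would give
$$G=\sum_{j=1}^k\kappa_j\circ\varphi_j \tag{5.1}$$
on a nonempty open set $\Omega\subset(0,\infty)^2$, with $C^2$ functions $\varphi_j$ whose gradients do not vanish.

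After shrinking $\Omega$, the Jacobian of each pair $(\varphi_i,\varphi_j)$ vanishes either everywhere or nowhere. In the first case, after a further shrinking, one function is obtained from the other by a $C^2$ diffeomorphism of intervals. We then merge the two terms, which preserves measurability. Thus, we may assume that all these Jacobians vanish nowhere.

Around any point of $\Omega$, take $C^2$ coordinates $(t,\tau)$ with $t=\varphi_1$ on a compact rectangle $J_1\times J_2$. On this rectangle, $|\partial_\tau\varphi_j|$ is bounded away from zero for $j\ge2$, and
$$\kappa_1(t)=G(t,\tau)-\sum_{j\ge2}\kappa_j(\varphi_j(t,\tau)). \tag{5.2}$$
The set of points of $\varphi_j(J_1\times J_2)$ at which $|\kappa_j|>M$ has measure tending to zero as $M\to\infty$. For one large $M$, therefore, every $t\in J_1$ admits a $\tau\in J_2$ with $|\kappa_j(\varphi_j(t,\tau))|\le M$ for all $j\ge2$. So $\kappa_1$ is bounded on $J_1$. By symmetry, every $\kappa_j$ is locally bounded on $\varphi_j(\Omega)$.

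Integrate equation 5.2 against a smooth function $\omega(\tau)$ with integral 1 and support in the interior of $J_2$. The first term on the right becomes differentiable in $t$, since $G$ is Lipschitz and is differentiable off a countable set. The substitution $\eta=\varphi_j(t,\tau)$ turns each other term into $\int\kappa_j(\eta)W_j(t,\eta)\,d\eta$, where $W_j$ is $C^1$ and has compact support in $\eta$. These terms are also differentiable in $t$.

Thus, $\kappa_1$ is differentiable on $\varphi_1(\Omega)$, and likewise every $\kappa_j$ on $\varphi_j(\Omega)$. By equation 5.1, $G$ is differentiable throughout $\Omega$. This is impossible, because $\Omega$ contains some $\zeta_m$. ∎

**Remark 3.** The passage from measurable to bounded to differentiable solutions is a standard method for functional equations (Járai, 2005). Vitushkin and Henkin (1967) gave the classical obstructions to linear superpositions with fixed smooth inner functions. In part b, the generators may depend on the divergence to be represented.

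## 6 Conclusion

We have shown that Liang's counterexample to Amari's conjecture can be strengthened up to an exact limit. On $n\ge3$ letters, the analytic divergence in equation 3.1 is not a finite sum of functions of $n-2$ weighted *f*-divergences each, even locally. With unrestricted outer functions, no information monotone divergence can do better, since all of them are sums of order $n-1$. On two letters, sums of functions of single *f*-divergences represent every information monotone divergence, but only if nonmeasurable functions are admitted. We have not tried to minimize the number of terms in theorem 2, and we do not claim that five is minimal in theorem 3.
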